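# The Price of Local Updates in Online Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence weighted multitask learning writes each task model as a sum of memories and updates only the memories that an example involves. We study the cost of this restriction under squared loss. There are $n$ memories with $d$ weights each, and every example involves at most $q$ of them. A *local* learner may read and write only those memories, with no limit on what they store. Fix $q\ge2$, and let the horizon and the comparator norm be polynomial in $n$. We prove that local learners achieve regret $n^{1+o(1)}$ whenever $d=n^{o(1)}$, which nearly matches the bound of a centralized second-order learner. This holds for arbitrary bounded labels when the instances are known in advance. It also holds for stochastic labels and unknown, obliviously chosen instances, where an active version needs only $n^{1+o(1)}/\epsilon^2$ labels for accuracy $\epsilon$. The condition on $d$ is sharp: for polynomially large $d$ and a long enough polynomial horizon, every local learner loses a polynomial factor. The loss exceeds every polylogarithm already for $q=4$ and $d=1$.

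## Introduction

A common way to share information among tasks is to build each task model from a few reusable parts. Yang et al. (2019) use the sum of a global memory and a local memory, keep a Gaussian confidence for each, and let these confidences guide both updates and label queries. With a single global memory, every label passes through one place. Larger systems have many shared memories. A recommendation may involve one memory for the customer, one for the product and one for the language, so that no memory sees more than a small part of the stream.

Two kinds of algorithm are available here. A centralized second-order learner keeps one covariance matrix over all $nd$ weights and has regret of order $nd\log T$, but a single label can change all of its state. A local learner touches only the memories of the current example. Gradient descent and diagonal confidence weighted learning are local, but the general guarantee for gradient methods grows like $\sqrt T$. Running a separate second-order learner in each memory restores the logarithm, at the cost of replacing $nd$ by $n^2d$. Can local updates deliver the benefit of second-order sharing?

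We answer this question up to subpolynomial factors. Suppose that each example involves at most $q$ memories, where $q\ge 2$ is fixed, and that the horizon and the comparator norm are polynomial in $n$.

1. If $d=n^{o(1)}$ and the instances are known in advance, a local learner has regret $n^{1+o(1)}$ for all label sequences in $[-1,1]$ (Theorem 2). Nothing is assumed about which memories meet, in what order, or how well conditioned the features are.
2. If $d=n^{o(1)}$, the instances are oblivious and the labels follow the linear noise model, an explicit confidence weighted learner achieves the same expected regret without seeing future instances. Its active version uses $n^{1+o(1)}/\epsilon^2$ labels for accuracy $\epsilon$ (Theorem 3).
3. For a long enough polynomial horizon, every local learner has worst-case regret $\Omega(nd\min\{n,d\}^{1/32})$. The factor $n^{o(1)}$ cannot be made polylogarithmic when $q\ge4$. It becomes polynomial if $q$ may grow polylogarithmically (Theorem 4).

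These results concern the flow of information. The learners in the upper bounds store past examples, and we make no claim that they are fast or compact.

## Related Work

The local–global decomposition is due to Evgeniou and Pontil (2004). Yang et al. (2019) combine it with confidence weighted learning (Crammer, Dredze, and Pereira 2009). Cavallanti, Cesa-Bianchi, and Gentile (2010) analyze online multitask algorithms in which one example updates many task models. Logarithmic regret for centralized regression is classical (Vovk 2001; Azoury and Warmuth 2001), and Bartlett et al. (2015) study the case of instances known in advance. Our query rule follows Cesa-Bianchi, Gentile, and Orabona (2009).

Local methods include diagonal AdaGrad (Duchi, Hazan, and Singer 2011) and TrueSkill (Herbrich, Minka, and Graepel 2006). Shamir and Szpankowski (2021) observe logarithmic regret empirically for a diagonal Gaussian learner on random instances. For Elo, where $q=2$ and $d=1$, there is an $O(\sqrt{nT})$ regret bound (Tang, Wang, and Jin 2025), and there are rates for random schedules that depend on a spectral gap (Olesker-Taylor and Zanetti 2024). We know of no earlier near-linear regret bound for local learners with general features and general fixed $q$.

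Our upper bound borrows several ideas. The link between expansion and the number of large eigenvalues comes from Arora, Barak, and Steurer (2010), and obtaining expansion by an extremal choice is in the spirit of Tomon (2022). Removing correlation by conditioning follows Barak, Raghavendra, and Steurer (2011). Dvir, Saraf, and Wigderson (2014) exploit the fact that a short real linear dependence contains a correlated pair. Our decomposition resembles those of Efron and Stein (1981) and Chevalier and Hrushovski (2021).

Our lower bounds adapt known locally decodable codes and private information retrieval schemes (Katz and Trevisan 2000; Woodruff and Yekhanin 2005; Efremenko 2009; Dvir, Gopalan, and Yekhanin 2011; Dvir and Gopi 2016). What we add there is the reduction to local learning.

## Algorithm

We define the model, prove an inequality in Hilbert space, and then derive the two learners from it.

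### Problem Setting

A weight vector $w\in\mathbb R^{nd}$ has one block of length $d$ for each memory. The instance of round $t\le T$ consists of a nonempty set $S_t\subseteq[n]$ with $|S_t|\le q$ and a vector $x_t\in\mathbb R^{nd}$. This vector vanishes outside the blocks in $S_t$ and satisfies $\|x_t\|\le1$. The learner predicts $\hat y_t$, and the label is $y_t\in[-1,1]$. For a comparator with $\|w\|\le B$, where $B\ge1$,

$$\mathrm{Regret}(w)=\sum_{t=1}^T\big[(\hat y_t-y_t)^2-(w\cdot x_t-y_t)^2\big].$$

A task model that is a sum of memories corresponds to equal nonzero blocks in $x_t$.

The sequence of instances, called the *design*, is fixed before play. It is *known* if the learner receives it in advance. Labels are *stochastic* if they are independent, take values $\pm1$, and have means $w\cdot x_t$. A centralized learner achieves regret $1+nd\ln(1+TB^2)$ (Vovk 2001; Azoury and Warmuth 2001).

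**Definition 1.** *A learner is local if it keeps an arbitrary state in each memory and, on round $t$, reads and writes only the states in $S_t$. It may also use the index $t$ and a shared random seed.*

Write $s\prec t$ if there are rounds $s=s_0<\dots<s_j=t$, with $j\ge1$, in which consecutive rounds share a memory. A local prediction at round $t$ can depend only on the labels of rounds $s\prec t$. Conversely, it can use all of them, by letting the memories in $S_t$ merge their records on every round.

Throughout, $q\ge2$, and $C$ denotes a constant that depends only on $q$ and may change between occurrences. Put

$$N=\max\{16,T,B\},\qquad \tau=\frac{\ln(d\ln N)}{\ln N},\qquad \theta=\tau^{1/q^2},\qquad \Gamma=N^{C_q\theta},$$

where $C_q$ is sufficiently large. Equivalently,

$$\ln\Gamma=C_q(\ln N)^{1-1/q^2}\big(\ln(d\ln N)\big)^{1/q^2}.$$

Thus $\Gamma=n^{o(1)}$ when $q$ is fixed, $T,B\le n^{O(1)}$ and $d=n^{o(1)}$.

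### What a Local Learner Misses

Let $g_j$, for $j\in[n]\times[d]$, and $y_1,\dots,y_T$ be arbitrary vectors in a Euclidean space $\mathcal H$, with $|g_j|\le N$. In the applications they are the weights and the labels, viewed as random variables. Define

$$f_t=\sum_jx_{t,j}\,g_j,\qquad K_t=\operatorname{span}\{y_s:s\prec t\}.$$

We write $P_W$ for the orthogonal projection onto $W$, and put $Q_t=I-P_{K_t}$. The quantity

$$\phi_t=|Q_ty_t|^2-|Q_t(y_t-f_t)|^2=2\langle Q_ty_t,Q_tf_t\rangle-|Q_tf_t|^2$$

measures how much $f_t$ would improve the best local linear prediction of $y_t$. Our goal is to bound its sum.

The difficulty is cancellation. Each of the $q$ memories may be very uncertain while their sum is almost known. A label can then be informative about the sum and reveal almost nothing about any single memory. We remove such cancellations by giving each memory a few extra vectors to track. These vectors appear only in the analysis.

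In Lemmas 1–4, assume $\tau\le1/e$ and fix a nonempty set $\mathcal T$ of rounds. Expectations and entropies refer to a uniformly random $t\in\mathcal T$. List $S_t$ as $z_1(t),\dots,z_q(t)$, with repetitions if needed, and view each $z_p$ as a partition of $\mathcal T$. The letters $I,J,U$ denote nonempty subsets of $[q]$, and $\gamma=\theta/(2q)$.

**Grouping the rounds.** The partition $Z_I$ below records what the positions in $I$ have in common. We write $Z_p$ for $Z_{\{p\}}$.

**Lemma 1.** *There are partitions $Z_I$ of $\mathcal T$ such that each $Z_p$ refines $z_p$ and every $Z_I$ with $p\in I$, and the following hold.*

*(a) Some set containing at least three quarters of $\mathcal T$ meets at most $nN^{2^{q+2}\theta}$ classes of each $Z_p$.*

*(b) Let $U=I\cup J$ with $|U|\ge2$, and let $\mathcal C$ be a class of $Z_U$ with uniform measure $\mu$. Let $A$ and $A'$ be the intersections of $\mathcal C$ with unions of classes of $Z_I$ and of $Z_J$, respectively. Then*

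$$\mu(A\cap A')\le e^2\big(\mu(A)\mu(A')\big)^{(1+\gamma)/2}.$$

*Proof.* Among the finitely many systems with the stated refinement property, choose one that maximizes

$$\theta\sum_{|I|\ge2}H(Z_I)-\sum_pH(Z_p).$$

Compare it with the system in which $Z_p=z_p$ and all other partitions are trivial. This gives

$$\sum_p\big(H(Z_p)-H(z_p)\big)\le2^q\theta\ln N.$$

The left side is the mean of $\sum_p\ln\rho_p(t)$, where $\rho_p(t)\ge1$ is the size of the $z_p$-class of $t$ divided by the size of its $Z_p$-class. By Markov's inequality, three quarters of the rounds have $\rho_p(t)\le N^{2^{q+2}\theta}$ for all $p$. Each of the at most $n$ classes of $z_p$ contains at most $N^{2^{q+2}\theta}$ classes of $Z_p$ with such a ratio. This proves (a).

For (b), assume $A\cap A'\ne\emptyset$ and let $Y$ be its indicator. Refining $Z_U$ and all $Z_p$ with $p\in U$ by $Y$ gives another admissible system. Maximality therefore implies

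$$\theta H(Y\mid Z_U)\le\sum_{p\in U}H(Y\mid Z_p).$$

Write $a=\mu(A)$, $a'=\mu(A')$, $c=\mu(A\cap A')$ and $\pi=\Pr[Y=1]$. Then $H(Y\mid Z_U)\ge\pi\ln(1/c)$. For $p\in I$, the set $A$ is a union of $Z_p$-classes, so

$$H(Y\mid Z_p)\le H(Y\mid\mathbf 1_A)\le\pi\ln(ea/c).$$

The same holds with $a'$ for $p\in J$. Hence $\theta\ln(1/c)\le q\ln(e^2aa'/c^2)$, that is, $c^{2-2\gamma}\le e^2aa'$. The claim follows because $(1+\gamma)/2\le1/(2-2\gamma)\le1$. □

**Locating correlations.** Let $b$ map $\mathcal T$ into the unit ball of a Euclidean space, and put $\|b\|^2=\mathbb E|b(t)|^2$. Given a subspace $L(\mathcal C)$ for each class $\mathcal C$ of a partition, let $P_Lb$ project each $b(t)$ onto the subspace of its class. We say that $b$ is *$(D,\eta)$-close* to the partition if $\|b-P_Lb\|\le\eta$ for some subspaces of dimension at most $D$.

**Lemma 2.** *Let $\eta\in(0,1)$ depend only on $q$, let $D\ge d\ln N$, and let $U=I\cup J$ with $|U|\ge2$. Suppose that $b$ is $(D,\eta)$-close to $Z_I$ and $b'$ is $(D,\eta)$-close to $Z_J$. Then there are subspaces $L(\mathcal C)$ of the span of the values of $b$, one for each class of $Z_U$ and of dimension at most $D^{C/\theta^2}$, such that*

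$$\mathbb E\langle b,b'\rangle\le\|b'\|\,\|P_Lb\|+7\eta.\tag{1}$$

*In particular, if $b=b'$, then $b$ is $(D^{C/\theta^2},4\sqrt\eta)$-close to $Z_U$.*

*Proof.* Let $\mathcal P_1$ be the common refinement of $Z_I$ and $Z_U$, and let $\mathcal P_2$ be that of $Z_J$ and $Z_U$. Let $E_1,E_2$ be the matrices that average over their classes. View $b$ and $b'$ as matrices with rows indexed by $\mathcal T$.

By assumption, $b$ is within $\eta$ of a matrix whose rows have rank at most $D$ on each class of $\mathcal P_1$. Projecting onto its column space in each class gives an orthogonal projection $\Pi_1$ with $\|b-\Pi_1b\|\le\eta$. It is block diagonal for $\mathcal P_1$, and each block has rank at most $D$. Define $\Pi_2$ in the same way for $b'$.

Put $\kappa=2D/\eta^2$. Discard a round $t$ if $(\Pi_i)_{tt}>\kappa(E_i)_{tt}$ for some $i$. Since each block has trace at most $D$, at most an $\eta^2$ fraction is discarded. Let $F$ be the coordinate projection onto the remaining rounds, and put $M_i=F\Pi_iF$. Each $M_i$ is a symmetric contraction, and

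$$\|b-M_1b\|\le3\eta,\qquad\|b'-M_2b'\|\le3\eta.$$

Positive semidefiniteness of $\Pi_i$ also gives $|M_i|\le\kappa E_i$ entrywise.

The matrix $M=M_2M_1$ is block diagonal for $Z_U$. Let $\Pi_*$ project onto its right singular vectors with singular value at least $\eta$. Then

$$\mathbb E\langle b,b'\rangle\le\mathbb E\langle Mb,b'\rangle+6\eta\le\|b'\|\,\|\Pi_*b\|+7\eta.$$

Let $L(\mathcal C)$ be the span of the rows of $\Pi_*b$ in $\mathcal C$. Then $\Pi_*b=\Pi_*P_Lb$, which proves (1).

It remains to bound the rank of $\Pi_*$ on a class $\mathcal C$. Restrict all matrices to $\mathcal C$. For every integer $r\ge1$, entrywise domination gives

$$\operatorname{rank}\Pi_*\le\eta^{-4r}\|(M^\top M)^r\|_F^2\le\eta^{-4r}\kappa^{8r}\|(E_1E_2E_1)^r\|_F^2.\tag{2}$$

Let $h\ge0$ have mean $1$ and second moment $s$ under $\mu$. Since $\mu(h>u)\le\min\{1/u,s/u^2\}$, splitting the integral at $u=s$ gives

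$$\int_0^\infty\mu(h>u)^{(1+\gamma)/2}\,du\le\frac3\gamma\,s^{(1-\gamma)/2}.$$

Suppose that $h$ is constant on the classes of one of $\mathcal P_1,\mathcal P_2$. Let $h'$ be its average over the other, with second moment $s'\le s$. Integrating Lemma 1(b) over the level sets of $h$ and $h'$ yields

$$s'=\int hh'\,d\mu\le\frac{70}{\gamma^2}\,s^{1-\gamma}.$$

The last squared norm in (2) is the average, over $t\in\mathcal C$, of the second moment of $(E_1E_2E_1)^r(|\mathcal C|\mathbf 1_t)$. The initial second moment is at most $N$. Iterating the preceding inequality bounds the logarithm of this squared norm by

$$(1-\gamma)^r\ln N+\gamma^{-1}\ln(70/\gamma^2).$$

Take $r=\lceil\gamma^{-1}\ln(1/\tau)\rceil$, which is at most $C/\theta^2$. The first term is then at most $\tau\ln N\le\ln D$, and the second is at most $C/\theta^2$. Since $D\ge2$, the bound (2) is at most $D^{C/\theta^2}$.

Finally, if $b=b'$, then (1) gives

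$$\|b-P_Lb\|^2=\|b\|^2-\|P_Lb\|^2\le2\|b\|\big(\|b\|-\|P_Lb\|\big)\le14\eta.\qquad\square$$

**Measuring confidence.** Fix vectors $v_1,\dots,v_m$. For a subspace $W$, let $R(W)$ be the span of their projections onto $W^\perp$. Let $\Psi(W)$ be the log determinant of the Gram matrix of these projections. We use only subspaces for which $\Psi$ is finite.

**Lemma 3.** *(a) If $W\subseteq W'$, then $\Psi(W)\ge\Psi(W')$, and every unit $b\in R(W)$ satisfies*

$$|P_{W'}b|^2\le\Psi(W)-\Psi(W').$$

*(b) Suppose that $\Psi$ takes values in $[0,\Lambda]$ on a chain $W_1\subseteq W_2\subseteq\cdots$. Then one subspace of dimension at most $m(1+\Lambda/\eta^2)$ is within distance $\eta$ of every unit vector of every $R(W_j)$.*

*Proof.* (a) Differences of $\Psi$ do not depend on the basis chosen for the span of the $v_i$. Choose it so that the Gram matrix for $W$ is the identity. The Gram matrix for $W'$ then has all eigenvalues at most $1$, and one eigenvalue at most $1-|P_{W'}b|^2$. Take logarithms.

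(b) Group the indices by $\lfloor\Psi(W_j)/\eta^2\rfloor$, and take the sum of the spaces $R(W_i)$ over the first index $i$ of each group. If $j$ is in the group of $i$, a unit $b\in R(W_j)$ is the projection onto $W_j^\perp$ of some $b_0\in R(W_i)$. By (a), the sine of the angle between $b$ and $b_0$ is at most $\eta$. □

**Removing cancellations.** We now enlarge $\mathcal H$. An *atom of level $I$* is a vector $v+\xi$ attached to a class of $Z_I$. Its *tag* $\xi$ is a new unit vector, orthogonal to $\mathcal H$ and to all earlier tags. Let $\mathcal H_I$ be the span of $\mathcal H$ and the existing tags of levels $J\supseteq I$. We require that $|v|\le N^2$ and that $v\in\mathcal H_I$ before $\xi$ is created.

Initially, each class of $Z_p$ on which $z_p=i$ receives $d$ atoms of level $\{p\}$, with $v=Ng_{(i,a)}$ for $a\in[d]$.

Let $V_I(t)$ be the span of the level-$I$ atoms attached to the class of $t$, and put

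$$W_I(t)=K_t+\sum_{J\supsetneq I}V_J(t).$$

For these level-$I$ atoms, write $R_I(t)=R(W_I(t))$ and $\Psi_I(t)=\Psi(W_I(t))$. If there are no such atoms, both are zero.

If there are $m$ such atoms and $W$ is orthogonal to all tags of level $I$, then

$$0\le\Psi(W)\le5m\ln N.\tag{3}$$

The upper bound is Hadamard's inequality. For the lower bound, project further onto the $m$ tags, which leaves a triangular matrix with unit diagonal. In particular, (3) holds for $W_I(t)$ and for $W_I(t)+\mathbb Ry_t$.

Call a round $t$ *separated* if $|\langle b,b'\rangle|\le2^{-q-1}$ for all $I\ne J$ and all unit vectors $b\in R_I(t)$ and $b'\in R_J(t)$.

**Lemma 4.** *Atoms can be added so that at least three quarters of $\mathcal T$ is separated and no class has more than $N^{C\theta}$ atoms of any level.*

*Proof.* We repeat the following step while more than a quarter of the rounds are not separated.

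*Finding a correlated pair.* If $I\subsetneq J$, then $R_J(t)\subseteq W_I(t)$, which is orthogonal to $R_I(t)$. So some pair $I,J$, neither containing the other, violates separation on at least a $4^{-q-1}$ fraction of rounds. On those rounds choose unit vectors $b(t)\in R_I(t)$ and $b'(t)\in R_J(t)$ with inner product above $2^{-q-1}$. Set both to zero elsewhere. Then

$$\mathbb E\langle b,b'\rangle\ge c_1:=2^{-3q-3}.$$

Put $U=I\cup J$. Let $D\ge d\ln N$ bound the number of atoms per class at each level of size less than $|U|$.

*Finding new atoms.* Choose $\eta_1>0$, depending only on $q$, so that the sequence $\eta_{j+1}=4\sqrt{\eta_j}$ has $\eta_q\le c_1/14$. Fix $p\in I$ and a class of $Z_p$. Its rounds share a memory, so $K_t$ increases along them. They also have the same atoms at every level containing $p$. Thus the spaces $W_I(t)$ form a chain. By (3) and Lemma 3(b), $b$ is $(D^C,\eta_1)$-close to $Z_p$.

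Apply the last statement of Lemma 2 to add the elements of $I$ one at a time. This takes at most $|U|-2$ applications, and shows that $b$ is close to $Z_I$ with dimension $D^{C\theta^{-2(|U|-2)}}$ and error $\eta_q$. The same holds for $b'$ and $Z_J$.

We have $b(t)\in\mathcal H_I$ and $b'(t)\in\mathcal H_J$, and the tags common to these spaces are those of $\mathcal H_U$. Hence projecting $b$ onto $\mathcal H_U$ preserves $\langle b,b'\rangle$. It also preserves closeness to $Z_I$. Apply Lemma 2 to this projection and $b'$. We obtain subspaces $L(\mathcal C)\subseteq\mathcal H_U$, one for each class of $Z_U$, with

$$\dim L(\mathcal C)\le D^{C\theta^{-2(|U|-1)}},\qquad\|P_Lb\|\ge c_1/2.$$

For each vector $v$ of an orthonormal basis of $L(\mathcal C)$, attach to $\mathcal C$ a new atom $v+\xi$ of level $U$.

*Progress.* The new atoms join $W_I(t)$, and the squared projection of $b(t)$ onto their span is $|P_Lb(t)|^2/2$. By Lemma 3(a), $\mathbb E\Psi_I$ falls by at least $c_1^2/8$. No potential increases except $\Psi_U$, which rises by at most $\ln2$ per new atom.

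*Counting.* Consider any finite sequence of steps. We find bounds $D_j$ on the number of atoms per class at each level of size at most $j$. No atoms are added at singleton levels, so we may take $D_1=d\ln N$.

A step with $|U|=j$ lowers $\mathbb E\Psi_I$ for some $I$ with $|I|<j$. This potential is nonnegative, and its initial value plus all its increases is at most $5D_{j-1}\ln N$. So there are at most $CD_{j-1}\ln N$ such steps. We may therefore take

$$\ln D_j=C\theta^{-2(j-1)}\ln D_{j-1}.$$

The number of steps is thus bounded, so the process stops. Since $\ln D_1=\theta^{q^2}\ln N$,

$$\ln D_q\le C\theta^{-q(q-1)}\theta^{q^2}\ln N\le C\theta\ln N.\qquad\square$$

**Theorem 1.** *For every design, all vectors $g_j$ with $|g_j|\le N$, and all vectors $y_t$,*

$$\sum_{t=1}^T\frac{\max\{\phi_t,0\}}{1+|Q_ty_t|^2}\le n\Gamma.\tag{4}$$

*Proof.* Each term is at most $1$, so the claim is trivial if $\tau>1/e$. Otherwise, we show that any nonempty set $\mathcal T$ has a subset of at least half its size whose terms sum to at most $nN^{C\theta}$. Removing such a subset at most $1+\log_2T$ times proves (4), because $\ln N\le N^\theta$.

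Take the rounds that lie in the set of Lemma 1(a) and are separated after Lemma 4. They form at least half of $\mathcal T$. Fix one of them, and write $\bar y=Q_ty_t$.

The initial atoms of this round span a vector $f_t+e_t$ with $e_t\perp\mathcal H$ and $|e_t|\le1/N$. Downward induction on $|I|$ gives $V_I(t)\subseteq K_t+\sum_{J\supseteq I}R_J(t)$. Each $R_J(t)$ is orthogonal to $K_t$, so

$$r:=Q_tf_t+e_t=\sum_Ib_I\qquad\text{for some }b_I\in R_I(t).$$

Separation gives $|r|^2\ge\frac12\sum_I|b_I|^2$. Therefore

$$\phi_t-N^{-2}\le2\langle\bar y,r\rangle-|r|^2\le\sum_I\Big(2\langle\bar y,b_I\rangle-\tfrac12|b_I|^2\Big)\le2\sum_I|P_{R_I(t)}\bar y|^2.$$

Let $\Delta_I(t)=\Psi(W_I(t))-\Psi(W_I(t)+\mathbb Ry_t)$, computed for the level-$I$ atoms of round $t$. The larger space contains $\bar y$, so Lemma 3(a) gives $|P_{R_I(t)}\bar y|^2\le|\bar y|^2\Delta_I(t)$. The term of round $t$ in (4) is thus at most $N^{-2}+2\sum_I\Delta_I(t)$.

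Fix $I$ and some $p\in I$. If $t<t'$ lie in the same class of $Z_p$, then $W_I(t)+\mathbb Ry_t\subseteq W_I(t')$. The sum of $\Delta_I(t)$ over this class therefore telescopes, and by (3) and Lemma 4 it is at most $5N^{C\theta}\ln N$. The chosen rounds meet at most $nN^{2^{q+2}\theta}$ classes of $Z_p$. Summing over these classes and over $I$ completes the proof. □

### Local Learning with Arbitrary Labels

Theorem 1 assumes no relation between the labels and the weights. It therefore gives a worst-case regret bound.

**Theorem 2.** *For every known design, there is a deterministic local learner with $\mathrm{Regret}(w)\le3n\Gamma$ for all labels in $[-1,1]$ and all $\|w\|\le B$.*

*Proof.* Consider the local predictors $\hat y_t=\sum_{s\prec t}A_{ts}y_s$. Let $\pi$ be a distribution of $(y,w)$ on the compact set $[-1,1]^T\times\{\|w\|\le B\}$. The expected regret is continuous and convex in $A$, and weakly continuous and linear in $\pi$. The set of such $\pi$ is convex and weakly compact. The minimax theorem (Sion 1958) gives

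$$\inf_A\max_{y,w}\mathrm{Regret}(w)=\sup_\pi\inf_A\mathbb E_\pi\mathrm{Regret}(w).$$

Fix $\pi$, and view the labels $y_t$ and the weights $g_j=w_j$ as vectors in $L^2(\pi)$. Optimizing each row of $A$ shows that

$$\inf_A\mathbb E_\pi\mathrm{Regret}(w)=\sum_t\big(|Q_ty_t|^2-|y_t-f_t|^2\big)\le\sum_t\phi_t.$$

Since $|Q_ty_t|\le1$, Theorem 1 bounds the last sum by $2n\Gamma$. Choose $A$ within $n\Gamma$ of the infimum. □

### Active Confidence Weighted Local Learning

For stochastic labels, the design need not be known. It suffices to maintain a Gaussian over the weights, conditioned on the examples that have reached the current memories.

**Algorithm 1** Local Confidence Weighted Learning

**Input:** $B$, $T$, accuracy $\epsilon\in[0,1]$ and failure probability $\delta\in(0,1)$.

**Initialize:** $\beta=1+\sqrt{2\ln(2T/\delta)}$, and an empty record in every memory.

**For** $t=1,\dots,T$:

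1. Receive $(S_t,x_t)$. Let $\mathcal D$ be the union of the records in $S_t$.
2. Set $\Sigma_t=\big(B^{-2}I+\sum_{s\in\mathcal D}x_sx_s^\top\big)^{-1}$ and $m_t=\Sigma_t\sum_{s\in\mathcal D}y_sx_s$.
3. Predict $m_t\cdot x_t$, clipped to $[-1,1]$. Set $\sigma_t^2=x_t^\top\Sigma_tx_t$.
4. If $\beta\sigma_t\ge\epsilon$, query $y_t$ and add $(t,x_t,y_t)$ to $\mathcal D$.
5. Write $\mathcal D$ to every memory in $S_t$.

**Theorem 3.** *Fix any design, and let the labels be stochastic with $\|w\|\le B$.*

*(a) With $\epsilon=0$, Algorithm 1 has $\mathbb E\,\mathrm{Regret}(w)\le12n\Gamma$.*

*(b) With $\epsilon>0$, it queries at most $3n\Gamma\beta^2/\epsilon^2$ labels. With probability at least $1-\delta$, every unqueried round has $|\hat y_t-w\cdot x_t|\le\epsilon$.*

*Proof.* Suppose first that all labels are queried. Apply Theorem 1 with $g_j=Be_j$ and with the vectors $f_t+\nu_t$ in place of the labels, where the $e_j$ and $\nu_t$ are orthonormal. Then

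$$|Q_tf_t|^2=\min_c\Big\{B^2\Big\|x_t-\sum_{s\prec t}c_sx_s\Big\|^2+\|c\|^2\Big\}=\sigma_t^2.$$

Since $\nu_t$ is orthogonal to $K_t$ and to $f_t$, the term of round $t$ in (4) is $\sigma_t^2/(2+\sigma_t^2)$. Hence

$$\sum_t\min\{1,\sigma_t^2\}\le3n\Gamma.\tag{5}$$

For general $\epsilon$, apply this argument to the subsequence of queried rounds. Records passed on through unqueried rounds can only lower $\sigma_t$. So (5) holds over the queried rounds, each of which contributes at least $\epsilon^2/\beta^2$. This proves the query bound.

The queries do not depend on the labels. With $c_s=x_t^\top\Sigma_tx_s$,

$$(m_t-w)\cdot x_t=\sum_{s\in\mathcal D}c_s(y_s-w\cdot x_s)-B^{-2}x_t^\top\Sigma_tw,$$

where $\mathcal D$ is the set from step 1. Here $\sum_sc_s^2\le\sigma_t^2$, and the last term is at most $\sigma_t$ in absolute value. The clipped prediction thus has mean squared error at most $\min\{4,2\sigma_t^2\}$, and (a) follows from (5). By Hoeffding's inequality, the error exceeds $\beta\sigma_t$ with probability at most $\delta/T$. A union bound completes (b). □

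**Discussion:** On the event in (b), an unqueried prediction has the Bayes optimal sign whenever $|w\cdot x_t|>\epsilon$. For fixed $q$, $d=n^{o(1)}$ and polynomial $T$, $B$ and $1/\delta$, the label cost is nearly linear in the number of memories. The number of tasks built from them may be of order $n^q$.

**Remark:** Consecutive examples with pairwise disjoint memories never use one another's labels. Theorems 2 and 3 therefore continue to hold when such examples are processed in parallel and their labels arrive together.

## Lower Bounds

A local learner suffers when the same fact must be discovered separately in many places. The next lemma makes this precise. Its hypothesis describes a linear locally decodable code over the reals.

**Lemma 5.** *Let $\alpha\le1/4$, and let $w^1,\dots,w^k$ satisfy $\sum_j\|w^j\|\le1$. For each $j$, let $\mathcal M_j$ be a set of instances with pairwise disjoint memories such that, for all $x\in\mathcal M_j$,*

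$$\alpha/2\le|w^j\cdot x|\le\alpha,\qquad w^l\cdot x=0\quad(l\ne j).$$

*Put $m=\sum_j|\mathcal M_j|$. There is a design of length at most $m/\alpha^2$ on which every local learner has expected regret at least $m/192$, for stochastic labels with some $\|w\|\le1$. This holds even if the learner is randomized and knows the design.*

*Proof.* Let $w=\sum_j\zeta_jw^j$ with independent uniform signs $\zeta_j$. In phase $j$, present each instance of $\mathcal M_j$ for $\lfloor1/(16\alpha^2)\rfloor$ consecutive rounds.

Fix one such instance $x$ and put $f=w^j\cdot x$. Its predictions can depend only on earlier phases, which are independent of $\zeta_j$, and on its own labels. The two possible laws of one label have Kullback–Leibler divergence $f\ln\frac{1+f}{1-f}\le3\alpha^2$. By Pinsker's inequality, the laws of the learner's view under $\zeta_j=\pm1$ are within total variation distance $1/3$.

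Since $(\hat y-f)^2+(\hat y+f)^2\ge2f^2$, each round has expected regret at least $\frac23f^2\ge\alpha^2/6$. There are at least $1/(32\alpha^2)$ rounds per instance. Sum over the instances and fix the best choice of signs. □

The following construction supplies such vectors before rescaling.

**Lemma 6.** *Let $\omega=e^{2\pi i/p}$, and let $a(X)=\sum_{r=0}^{q-1}a_rX^r$ satisfy $a(1)=1$. Suppose that $u_j,v_j\in\mathbb Z_p^h$ and $\chi_j,\psi_j\in\mathbb R^d$, for $j\le k$, satisfy $u_j\cdot v_j=0$, $\chi_j\cdot\psi_j=1$ and*

$$a(\omega^{u_j\cdot v_l})\,(\chi_j\cdot\psi_l)=0\qquad(l\ne j).$$

*Then on $qp^h$ memories there are vectors $w^j$ and sets $\mathcal M_j$ of at least $p^h/3$ instances with pairwise disjoint memories. Every $x\in\mathcal M_j$ has $|w^j\cdot x|\in[\frac12,1]$ and $w^l\cdot x=0$ for $l\ne j$.*

*Proof.* Index the memories by $(r,z)$ with $0\le r<q$ and $z\in\mathbb Z_p^h$. Let the block of $w^l$ at $(r,z)$ be $\operatorname{Re}(a_r\omega^{z\cdot v_l})\psi_l$. The instance $(j,z)$ places $\chi_j$ in each of the $q$ memories $(r,z+ru_j)$. For fixed $j$, these instances are disjoint. The margin of $w^l$ on $(j,z)$ is

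$$\operatorname{Re}\big(\omega^{z\cdot v_l}a(\omega^{u_j\cdot v_l})\big)(\chi_j\cdot\psi_l).$$

This is zero for $l\ne j$ and $\cos(2\pi z\cdot v_j/p)$ for $l=j$. The squared cosine has mean at least $1/2$ over $z$. So the cosine has absolute value at least $1/2$ for at least a third of all $z$, and we keep those instances. □

To apply Lemma 5, divide the instances by their largest norm and the weights by $4k\max_j\|w^j\|$. The resulting $\alpha$ is at most $1/4$, because some unscaled margin equals $1$. The horizon is polynomial in $nd$ whenever $k$ and all unscaled entries are. Longer horizons are reached by adding rounds with $x_t=0$.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $B=1$, $n\ge C_0$ and $T\ge(nd)^{C_0}$. In each case below, some design forces every local learner, even one that knows the design, to have at least the stated expected regret for some stochastic labels.*

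*(a) $c_0\,nd\min\{n,d\}^{1/32}$, if $q\ge2$ and $d\ge C_0$.*

*(b) $n\exp\big(c_0(\ln\ln n)^2/\ln\ln\ln n\big)$, if $q\ge4$ and $d=1$.*

*(c) $n^{4/3-o(1)}$, for $d=1$ and some $q\le(\ln n)^3$, along an infinite sequence of $n$.*

*Proof.* (a) For an integer $b\ge1$, put $h=32b$, $p=2$ and $a(X)=(1+X)/2$. Let $A_1,\dots,A_k$ be the subsets of $[h]$ of size $2b$. Let $u_j$ be the indicator of $A_j$, and let $v_l$ be the indicator of the complement of $A_l$. Then $u_j\cdot v_l$ is the parity of $|A_j\setminus A_l|$. Write

$$G(i)=\prod_{r=1}^b\Big(1-\frac i{2r}\Big)=\sum_{r=0}^b\lambda_r\binom ir.$$

The $\lambda_r$ are the finite differences of $G$ at zero. Since $|G(i)|\le b^b/b!\le e^b$ for $0\le i\le b$, we have $|\lambda_r|\le(2e)^b$.

Index the features by sets $F\subseteq[h]$ with $|F|\le b$, and put

$$\chi_j(F)=\mathbf 1[F\subseteq A_j],\qquad\psi_l(F)=\lambda_{|F|}\mathbf 1[F\cap A_l=\emptyset].$$

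Then $\chi_j\cdot\psi_l=G(|A_j\setminus A_l|)$, which equals $1$ for $l=j$. For $l\ne j$, either $|A_j\setminus A_l|$ is odd and $a(-1)=0$, or it is a root of $G$. So Lemma 6 applies, with

$$n_0=2^{32b+1},\qquad d_0\le(32e)^b,\qquad k\ge256^b\ge2^bd_0,$$

where $n_0$ and $d_0$ are the numbers of memories and of features.

Take the largest $b$ with $n_0\le\min\{n,d\}$. Copy the construction onto $\lfloor n/n_0\rfloor$ disjoint groups of memories, which enlarges each $\mathcal M_j$. Then repeat it on $\lfloor d/d_0\rfloor$ disjoint groups of features, with new indices $j$. This gives $m=\Omega(nd\,2^b)$ in Lemma 5, and $2^b=\Omega(\min\{n,d\}^{1/32})$.

(b) We use the theorem of Grolmusz (2000), in the form used by Efremenko (2009). For all large $h$, there are $k=\exp(\Omega((\ln h)^2/\ln\ln h))$ vectors $u_j\in\mathbb Z_6^h$ with $u_j\cdot u_j=0$ and $u_j\cdot u_l\in\{1,3,4\}$ for $l\ne j$. Apply Lemma 6 with $v_j=u_j$, with $\chi_j=\psi_j=1$, and with $a(X)$ proportional to $(X-\omega)(X-\omega^3)(X-\omega^4)$. The largest $h$ with $4\cdot6^h\le n$ gives $m=\Omega(nk)$.

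(c) Among the vectors in $\{0,\dots,h-1\}^h$, at least $k=h^{h-3}$ have the same squared norm $s<h^3$. Call them $b_1,\dots,b_k$. Put $p=q=h^3$, $u_j=(b_j,-s)$ and $v_l=(b_l,1)$. The inner product $u_j\cdot v_l$ is zero for $l=j$ and lies in $[-s,-1]$ otherwise. Apply Lemma 6 in dimension $h+1$, with $a(X)=(1+X+\dots+X^{p-1})/p$ and $\chi_j=\psi_j=1$. Then $n=h^{3h+6}$ and $m\ge kn/(3p)=n^{4/3-o(1)}$. □

In all three constructions, the memories of an example receive the same feature vector. The lower bounds therefore apply to task models that are plain sums of memories.

**Corollary 1.** *Fix $q\ge2$. Let $B=1$, $d\le n^{O(1)}$ and $(nd)^{C_0}\le T\le n^{O(1)}$. The minimax regret of local learners on the worst known design is at most $nd\cdot n^{o(1)}$ if and only if $d=n^{o(1)}$.*

*Proof.* Combine Theorem 2 and Theorem 4(a). □

**Discussion:** Any upper bound for local learning also limits codes. Fix $p$, and suppose that $k$ pairs in $\mathbb Z_p^h$ satisfy $u_j\cdot v_l=0$ exactly when $j=l$. Lemmas 5 and 6, with the polynomial from part (c), and Theorem 2 give

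$$k\le\exp\big(O(h^{1-1/p^2}(\ln h)^{1/p^2})\big).$$

For comparison, Bhowmick, Dvir, and Lovett (2014) derive $k\le\exp(O(h/\ln h))$ from the polynomial Freiman–Ruzsa conjecture, since proved by Gowers et al. (2024). Saraogi (2026) treats the 3-restricted case.

## Conclusion

When each example involves a fixed number of memories of subpolynomial dimension, local updates retain the regret of second-order learning up to a subpolynomial factor over polynomial horizons. We proved this for arbitrary labels on known designs, and for stochastic labels on unknown oblivious designs, where it also yields a nearly linear label cost. For polynomial dimension, or for polylogarithmically many memories per example, a polynomial loss is unavoidable.

Three questions remain open. The first is the true size of the subpolynomial factor. The second is whether arbitrary labels can be handled without knowing the design. The third is whether, for general $q$ and $d$, the same bounds are possible with little storage per memory.
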